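# THE NUMBER OF TIME SCALES OF A CONTROLLED PERTURBED MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a controlled Markov chain with $n\ge 2$ states and $q$ controls, whose transition probabilities are polynomials, of arbitrary degree, in a small parameter $\varepsilon$. Call $\ell$ a time scale if the limit of the normalized optimal cost, for the discount rate $\mu\varepsilon^\ell$, depends on $\mu$. Without control there are at most $n-1$ time scales. We construct controlled chains with at least

$$q^{\lfloor (n+1)/3\rfloor}$$

time scales, and we prove that no chain has more, up to a factor depending only on $n$. In particular, two controls are enough to produce exponentially many time scales.

## PLAN

1) Introduction
2) Notations and statement of the problem
3) Review of the uncontrolled case
4) Chains with many time scales
5) Gaps of the optimal cost
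6) Counting the time scales

## 1. - INTRODUCTION

A Markov chain with rare transitions is described by a hierarchy of aggregated chains, one for each horizon $1/\varepsilon^\ell$ on which something happens. Each level has fewer states than the preceding one. A chain with $n$ states therefore has at most $n-1$ levels, however rare its transitions are. Quadrat [13] proposes to exploit this structure in optimal control. For a given $\ell$ he constructs the expansion of the optimal cost, and in the uncontrolled case he identifies its first term with the cost of an aggregated chain. We ask how far this picture extends to the controlled case: how many levels does the optimal cost have?

For the uncontrolled hierarchy we refer to Simon-Ando [15], Delebecque [7], Coderch-Willsky-Sastry-Castanon [6] and, for more general rates, Freidlin-Koralov [10]. Control problems with a small prescribed number of scales are treated in Delebecque-Quadrat [8], Phillips-Kokotovic [12] and Abbad-Filar [1]. Altman-Avrachenkov-Filar [4] solve perturbed control problems by asymptotic linear programming. We know of no earlier estimate of the number of scales under control, apart from what follows by considering the policies one at a time, namely the upper bound $(n-1)q^n$.

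We show that, for fixed $n\ge2$ and polynomial perturbations of unrestricted degree, the largest number of time scales is of exact order $q^{\lfloor (n+1)/3\rfloor}$. It is linear in $q$ for two, three or four states, quadratic for five, six or seven, and so on. The lower bound holds for all $n\ge2$ and $q$. So a hierarchy with one level for each time scale can have exponential length, even with two controls. The examples can also be written with perturbations of degree one, the case worked out in [13]. The number of recurrent classes of the unperturbed chain then plays the role of $n$.

The proofs borrow three ideas.

- The two-variable recursion (4.1) is a $q$-ary variant of the one of Bezem-Nieuwenhuis-Rodríguez-Carbonell [5] and Allamigeon-Benchimol-Gaubert-Joswig [2]. Kaul-Végh [11], the closest work to our construction, embed that recursion in a controlled chain with a return state. They obtain a complicated central path at one fixed discount rate. The recursion yields a staircase whose steps have different orders of magnitude, so they cannot all be seen in a finite limit. We add a second recursion which brings all the steps to order one, and we let the discount rate supply the input.
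- The estimate of Lemma 3 is in the spirit of Doob's upcrossing inequality [9]. The majorants to which it applies are analogous to the max central path of Allamigeon-Dadush-Loho-Natura-Végh [3].
- Seidel [14] obtains the exponent one half in the upper bound theorem for polytopes by taking the shorter of two descriptions of a vertex. We take the shortest of three descriptions of a time scale.

## 2. - NOTATIONS AND STATEMENT OF THE PROBLEM

**2.1.** - A controlled perturbed chain is given by $(\mathcal X,\mathcal U,m^u(\varepsilon),g^u)$, where:

- $\mathcal X$ is the state space, with $|\mathcal X|=n\ge2$;
- $\mathcal U$ is the control set, with $|\mathcal U|=q$;
- $m^u(\varepsilon)$ is a matrix of polynomials, stochastic for all small $\varepsilon>0$, and $d$ is the largest degree of an entry;
- $g^u_x\in[0,1]$ is the cost of the control $u$ in the state $x$.

The discount rate is $\lambda=\mu\varepsilon^\ell$, with $\mu>0$ and $\ell$ a positive integer. The instantaneous cost is $\lambda g$, of the same order as $\lambda$, as in [13].

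A policy $s\in\mathcal U^{\mathcal X}$ defines a transition matrix $m^s$, a generator $A^s=m^s-I$ and a vector $g^s$. Its expected cost is

$$w^s=\lambda(\lambda I-A^s)^{-1}g^s\in[0,1]^{\mathcal X}. \tag{2.1}$$

This is the mean of $g^s$ at an independent geometric time of mean $1/\lambda$. The optimal cost $w=\min_s w^s$ is attained by one policy in all states simultaneously. It solves the dynamic programming equation

$$\min_u\Big[\sum_{x'\ne x}m^u_{xx'}(w_{x'}-w_x)+\lambda(g^u_x-w_x)\Big]=0,\qquad x\in\mathcal X. \tag{2.2}$$

**2.2.** - We write $v(f)$ for the order at $\varepsilon=0$ of a rational function $f$, with $v(0)=+\infty$. Limits are taken as $\varepsilon\downarrow0$, and inequalities are meant for small $\varepsilon>0$. For $f,f'\ge0$ we have

$$v(f+f')=\min(v(f),v(f')),\qquad v(\min(f,f'))=\max(v(f),v(f')).$$

**2.3.** - The first term of the expansion of the optimal cost is

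$$W(\ell,\mu)=\lim w .$$

We say that $\ell$ is a *time scale* if the map $\mu\mapsto W(\ell,\mu)$ is not constant on $(0,\infty)$. This means that multiplying the horizon $1/\varepsilon^\ell$ by a constant can change the limit of the optimal cost.

Let $T(n,q)$ be the largest number of time scales of a chain with $n$ states and $q$ controls, the degree $d$ being free. Theorems 1 and 3 below give

$$q^k\ \le\ T(n,q)\ \le\ 2\,n!\,n^{n+2}\,q^k,\qquad k=\Big\lfloor\frac{n+1}{3}\Big\rfloor. \tag{2.3}$$

## 3. - REVIEW OF THE UNCONTROLLED CASE

The following facts are classical (compare [6], [7]). We prove them in the form needed here.

**Lemma 1 :** *Fix a policy $s$, and let $\rho\le n$ be the number of recurrent classes of $m^s(0)$. For each $\ell$, the cost $w^s$ is a rational function of $(\varepsilon,\mu)$, regular on $\{0\}\times(0,\infty)$. Its value $W^s(\ell,\mu)$ at $\varepsilon=0$ depends on $\mu$ for at most $\rho-1$ values of $\ell$, none larger than $(n-1)d$.*

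**Proof :** Write $\det(\lambda I-A^s)=\sum_{j=1}^n\chi_j(\varepsilon)\lambda^j$. The $\chi_j$ are sums of principal minors of $-A^s$, which is diagonally dominant with nonnegative diagonal. Hence $\chi_j\ge0$, and its degree is at most $(n-1)d$. Put

$$\nu=\min_j\,(v(\chi_j)+j\ell). \tag{3.1}$$

The determinant equals $\varepsilon^\nu Q(\varepsilon,\mu)$, where $Q(0,\mu)$ is a nonzero polynomial with nonnegative coefficients. The numerators in Cramer's formula are divisible by $\varepsilon^\nu$, since $w^s$ is bounded for every $\mu>0$. This proves regularity.

If the minimum (3.1) is attained only once, then $Q(0,\mu)$ is a monomial. The components of $W^s(\ell,\cdot)$ are then Laurent polynomials bounded on $(0,\infty)$, hence constants.

Zero is an eigenvalue of $A^s(0)$ of algebraic multiplicity $\rho$. So $v(\chi_\rho)=0$, and only indices $j\le\rho$ can attain (3.1). The lower envelope of these $\rho$ lines has at most $\rho-1$ corners. At a corner, $\ell=(v(\chi_i)-v(\chi_j))/(j-i)\le(n-1)d$ for some $i<j$. ∎

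It follows that $W=\min_sW^s$ exists and is continuous in $\mu$. It also follows that a controlled chain has at most

$$(n-1)\min(d,q^n) \tag{3.2}$$

time scales.

## 4. - CHAINS WITH MANY TIME SCALES

Fix $k\ge1$, and put $n=3k-1$, $\mathcal U=\{0,\dots,q-1\}$, $t=1/\varepsilon$ and $\omega_i=(2q)^i$. We first build a recursion which converts the digits of an exponent of $t$ into the digits of a finite number. We then realize it as a dynamic programming equation.

**4.1. - The recursion.** Let $a_{k-1}=1$, and let $b_{k-1}$ be the input. For $i=k-1,\dots,1$ define

$$\begin{aligned}a_{i-1}&=\min_u\big(t^{u\omega_i}a_i+t^{-(u+1)\omega_i}b_i\big),\\ b_{i-1}&=\min_u\big(t^{u\omega_i}a_i+t^{-u\omega_i}b_i\big).\end{aligned} \tag{4.1}$$

Then use the $a_i$ again, in the opposite order:

$$\begin{aligned}z_0&=\min_u\big(u\,a_0+t^{-2u-1}b_0\big),\\ z_i&=\min_u\big(u\,q^ia_i+t^{-u\omega_i}z_{i-1}\big),\qquad i=1,\dots,k-1.\end{aligned} \tag{4.2}$$

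To digits $u_0,\dots,u_{k-1}\in\mathcal U$ we associate

$$N_i=\sum_{j\le i}u_jq^j,\qquad \tau_i=1+2\sum_{j\le i}u_j\omega_j .$$

By induction, $0<\tau_i<\omega_{i+1}$.

**Lemma 2 :** *If $b_{k-1}=\theta t^{\tau_{k-1}}$ with $0<\theta<1$, then $z_{k-1}\to N_{k-1}+\theta$. This remains true if, on the right of (4.1) and (4.2), each term is multiplied by a factor $1+o(1)$ and an $o(1)$ is added to each sum.*

**Proof :** We show by downward induction that

$$b_i\sim\theta t^{\tau_i}a_i\quad(i\ge0),\qquad a_{i-1}\sim t^{u_i\omega_i}a_i\quad(i\ge1). \tag{4.3}$$

These relations give $a_i\ge1-o(1)$ at each stage, so the permitted errors affect none of the equivalents below.

Suppose $b_i\sim\theta t^{\tau_i}a_i$ with $i\ge1$, and put $e=u-u_i$. After division by $t^{u_i\omega_i}a_i$, the two sums in (4.1) are equivalent to

$$t^{e\omega_i}+\theta t^{\tau_{i-1}-(e+1)\omega_i}\qquad\text{and}\qquad t^{e\omega_i}+\theta t^{\tau_{i-1}-e\omega_i}.$$

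Recall that $0<\tau_{i-1}<\omega_i$. The first expression tends to $1$ if $e=0$, and to infinity otherwise. The second is equivalent to $\theta t^{\tau_{i-1}}$ if $e=0$, and is at least $\theta t^{\omega_i}$ otherwise. This proves (4.3).

We now show by upward induction that $z_i/a_i\to N_i+\theta$. After division by $a_i$, the sums in (4.2) are equivalent, up to an additive $o(1)$, to

$$u+\theta t^{2(u_0-u)}\quad(i=0),\qquad uq^i+(N_{i-1}+\theta)\,t^{(u_i-u)\omega_i}\quad(i\ge1).$$

The limit is infinite if $u<u_i$, and equals $N_i+\theta$ if $u=u_i$. If $u>u_i$, it equals $uq^i\ge(u_i+1)q^i>N_i+\theta$. ∎

**4.2. - The chain.** Rename the $3k-1$ quantities

$$b_{k-1};\quad a_{k-2},b_{k-2},\dots,a_0,b_0;\quad z_0,\dots,z_{k-2};\quad 1+z_{k-1}$$

as $y_1,\dots,y_n$. The recursion takes the form

$$y_i=\min_u\Big(\alpha_i^u+\sum_{j<i}\kappa^u_{ij}y_j\Big),\qquad 2\le i\le n, \tag{4.4}$$

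with $\alpha_n^u=1+uq^{k-1}$. We replace every $\alpha^u_i$ which is zero by $\varepsilon$, as Lemma 2 permits. Each nonzero coefficient is a positive constant times a power of $\varepsilon$, whose exponent has absolute value less than $K=(2q)^k$.

Let $\mathcal X=\{1,\dots,n\}$, and put $\beta_j=\varepsilon^{(n+1-j)K}$ for $j<n$. The state $1$ is absorbing. The other transitions are

$$m^u_{ij}=\frac{\kappa^u_{ij}\beta_j}{\alpha^u_i}\quad(j<i),\qquad m^u_{in}=\frac{\beta_i}{\alpha^u_i}\quad(1<i<n), \tag{4.5}$$

and the remaining mass is on the diagonal. Every nonzero entry in (4.5) is a monomial of degree between $2$ and $(n+2)K$. Hence the matrices are polynomial, and stochastic for small $\varepsilon$. The costs are

$$g^u_n=1-1/\alpha^u_n,\qquad g^u_i=1\quad(i<n). \tag{4.6}$$

Choose digits $u_0,\dots,u_{k-1}$, and take $\ell=nK+\tau_{k-1}$ and $\mu>1$. The optimal cost satisfies $w_1=1$ and $w_n<1$. Make the change of variables

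$$y_i=\frac{\beta_i\,(w_i-w_n)}{\lambda\,(1-w_n)}\quad(i<n),\qquad y_n=\frac1{1-w_n}.$$

Then $y_1=\beta_1/\lambda=\mu^{-1}t^{\tau_{k-1}}$.

An equation $\min_u[\cdots]=0$ is unchanged when each bracket is multiplied by its own positive factor. In the state $i\ge2$, multiply the brackets of (2.2) by $\alpha^u_i/(\lambda(1-w_n))$. We get

$$\min_u\Big[\alpha^u_i+\sum_{j<i}\kappa^u_{ij}y_j-(1+\eta^u_i)\,y_i\Big]=0, \tag{4.7}$$

where

$$\eta^u_n=0,\qquad \eta^u_i=\frac{1}{\beta_i}\Big(\alpha^u_i\lambda+\sum_{j<i}\kappa^u_{ij}\beta_j\Big)\quad(1<i<n).$$

The ratios $\lambda/\beta_i$ and $\beta_j/\beta_i$ are $O(\varepsilon^K)$, so $\eta^u_i\to0$. Dividing each bracket by $1+\eta^u_i$ turns (4.7) into (4.4), up to factors $1+o(1)$. Lemma 2, with $\theta=1/\mu$, now gives

$$W_n(\ell,\mu)=1-\frac1{1+N_{k-1}+1/\mu},\qquad \mu>1. \tag{4.8}$$

Thus $\ell$ is a time scale, and distinct digit strings give distinct values of $\ell$. When $n+1$ is not divisible by $3$, we add one or two isolated absorbing states. This establishes:

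**Theorem 1 :** *For all $k,q\ge1$, the chain (4.5), (4.6) has $3k-1$ states, $q$ controls, degree at most $(3k+1)(2q)^k$, and at least $q^k$ time scales. Consequently $T(n,q)\ge q^{\lfloor(n+1)/3\rfloor}$ for all $n\ge2$.*

**Example.** With five states and three controls, the nine numbers $181+2u_0+12u_1$, for $u_0,u_1\in\{0,1,2\}$, are time scales. No single policy has more than four.

A large degree is unavoidable, by (3.2). The description of the chain is nevertheless short. It consists of $O(nq)$ monomials, whose exponents and coefficients have $O(n\log 2q)$ bits.

**4.3. - Perturbations of degree one.** By Lemma 1, adding transient states does not raise the bound $\rho-1$ for an uncontrolled chain. We use such states to lower the degree.

**Theorem 2 :** *For all $k,q\ge1$ there is a chain with $q$ controls and matrices $m^u(\varepsilon)=m_0+\varepsilon m_1^u$ which has at least $q^k$ time scales, and in which $m_0$ has exactly $3k-1$ recurrent classes. These classes are single states, and the control has no effect in the other states.*

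**Proof :** Replace each nonzero entry $m^u_{ij}=c\,\varepsilon^e$ of (4.5) by a line of new states $\xi_1,\dots,\xi_{e-1}$ of cost $1$, and put $\xi_e=j$. Under the control $u$, the chain goes from $i$ to $\xi_1$ with probability $c\varepsilon$. From a new state $\xi_h$ it goes to $\xi_{h+1}$ with probability $\varepsilon$, and back to $i$ otherwise. The matrices then have the stated form.

In $\xi_h$, equation (2.2) reads

$$(1+\lambda)(w_{\xi_h}-w_i)=\varepsilon(w_{\xi_{h+1}}-w_i)+\lambda(1-w_i).$$

Therefore

$$c\varepsilon\,(w_{\xi_1}-w_i)=(1+o(1))\,c\varepsilon^e(w_j-w_i)+O(\varepsilon)\,\lambda(1-w_i).$$

So eliminating the new states only multiplies the terms of (4.7) by factors $1+o(1)$. By Lemma 2, (4.8) still holds. ∎

## 5. - GAPS OF THE OPTIMAL COST

We turn to the upper bound. In this part the chain is arbitrary and $\ell$ is one of its time scales.

**5.1. - Choice of a policy.** For some state $x_0$, the continuous function $W_{x_0}(\ell,\cdot)$ takes infinitely many values. The rational functions $W^s_{x_0}(\ell,\cdot)$ have only finitely many critical values altogether. Fix $\mu$ such that $W_{x_0}(\ell,\mu)$ is not one of them.

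The costs $w^s$ are rational in $\varepsilon$, so one policy $s$ is optimal for all small $\varepsilon$. For this policy, $\partial_\mu W^s_{x_0}(\ell,\mu)\ne0$.

Let $\pi$ be the row $x_0$ of $(\lambda I-A^s)^{-1}$. Then $\pi\ge0$ and $\lambda\sum_x\pi_x=1$. Differentiating (2.1) gives

$$\mu\,\partial_\mu w^s_{x_0}=\sum_x\lambda\pi_x(g^s_x-w_x).$$

By Lemma 1 we may pass to the limit, and we obtain

$$\sum_xe_x\neq0,\qquad\text{where } e_x=\lim\lambda\pi_x(g^s_x-w_x). \tag{5.1}$$

**5.2. - Cuts and majorants.** Number the states so that $w_1\le\dots\le w_n$. For $i<n$, the *cut* $i$ separates $\{1,\dots,i\}$ from $\{i+1,\dots,n\}$. Its *gap* is $\gamma_i=w_{i+1}-w_i$. Let $p^u_{xi}$ be the probability of crossing this cut in one step from $x$ under the control $u$.

We represent the discount by an additional cut $n$, with $\gamma_n=\lambda$ and $p^u_{xn}=1$. We abbreviate $p^{s_x}_{xi}$ to $p_{xi}$.

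Writing the differences in (2.2) as sums of gaps, we obtain

$$\sum_{i<x}p^u_{xi}\gamma_i\ \le\ \sum_{x\le j<n}p^u_{xj}\gamma_j+\lambda(g^u_x-w_x), \tag{5.2}$$

with equality for $u=s_x$. The right side is at most $\sum_{j=x}^np^u_{xj}\gamma_j$.

Define $\Gamma_n=\lambda$ and, for $i=n-1,\dots,1$,

$$\Gamma_i=\min\Big(1,\ \min_{x,u}\ \frac1{p^u_{xi}}\sum_{j=x}^np^u_{xj}\Gamma_j\Big). \tag{5.3}$$

Here and in (5.4), $(x,u)$ ranges over the pairs with $x>i$ and $p^u_{xi}\ne0$. If there is no such pair, the corresponding term is omitted. By downward induction, $\gamma_i\le\Gamma_i$.

Moreover $v(\Gamma_i)=H_i(\ell)$, where the functions $H_i$ of a real variable $\sigma$ are defined by $H_n(\sigma)=\sigma$ and

$$H_i=\max\Big(0,\ \max_{x,u}G^u_{xi}\Big),\qquad G^u_{xi}=\min_{x\le j\le n}\big(v(p^u_{xj})+H_j\big)-v(p^u_{xi}). \tag{5.4}$$

These functions depend only on the transition matrices and on the numbering of the states. This is what will allow us to compare different time scales.

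**5.3. - Crossings.**

**Lemma 3 :** *For every state $x$ and every cut $i\le n$, the product $\pi_xp_{xi}\Gamma_i$ is bounded. Equivalently,*

$$v(\pi_x)+v(p_{xi})+H_i(\ell)\ge0. \tag{5.5}$$

**Proof :** For $i=n$ this is $\lambda\pi_x\le1$. For $i<n$, let

$$F_i^+=\sum_{x\le i}\pi_xp_{xi},\qquad F_i^-=\sum_{x>i}\pi_xp_{xi}$$

be the discounted numbers of upward and downward crossings. The row $\pi(\lambda I-A^s)$ is the unit vector at $x_0$. Summing its coordinates larger than $i$ gives

$$F_i^+-F_i^-=\lambda\sum_{x>i}\pi_x-\mathbf 1_{x_0>i}\ \in[-1,1]. \tag{5.6}$$

Since $\Gamma_i\le1$, we have $\Gamma_iF_i^+\le1+\Gamma_iF_i^-$. On the other hand, (5.3) gives

$$\Gamma_iF_i^-\le\sum_{x>i}\pi_x\sum_{j=x}^np_{xj}\Gamma_j\le1+\sum_{i<j<n}\Gamma_jF_j^+ .$$

By downward induction, all the $\Gamma_iF_i^\pm$ are bounded. ∎

The fact that $\ell$ is a time scale forces equality in (5.5) along a path.

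**Lemma 4 :** *There are states $x_1,\dots,x_r$, with $r\ge1$, and cuts $i_0,\dots,i_r$, with $i_0=n$ and $H_{i_r}(\ell)=0$, such that*

$$v(\pi_{x_h})+v(p_{x_hi})+H_i(\ell)=0\qquad\text{for } i\in\{i_{h-1},i_h\},\ 1\le h\le r. \tag{5.7}$$

*Furthermore, one of the following holds:*

*(a) $i_0>i_1>\dots>i_r$;*

*(b) $i_1<\dots<i_r<n$, and $i_{h-1}<x_h\le i_h$ for $2\le h\le r$.*

**Proof :** Form a directed graph whose vertices are the states and the cuts $i<n$. There is an arc from the state $x$ to the cut $i$ if $i<x$, and from the cut $i$ to the state $x$ if $x\le i$. This graph is acyclic. On the arc joining $x$ and $i$, put the flow $\lim\pi_xp_{xi}\gamma_i$, which is finite by Lemma 3.

Multiply the equality case of (5.2) by $\pi_x$ and take the limit. This shows that the net outflow at the state $x$ is $e_x$. The net outflow at the cut $i$ is $\lim\gamma_i(F_i^+-F_i^-)$. By (5.6), it vanishes unless $v(\gamma_i)=0$.

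Decompose the flow into directed paths, each leading from a vertex of positive net outflow to a vertex of negative net outflow. Paths which join two states, or two cuts, contribute nothing to $\sum_xe_x$. By (5.1), some path therefore has one end at a state $x_1$ with $e_{x_1}\ne0$, and the other at a cut $i_r$ with $v(\gamma_{i_r})=0$.

Read this path from the state end as $x_1,i_1,x_2,\dots,x_r,i_r$, and put $i_0=n$. We are in case (a) if the path is directed away from $x_1$, and in case (b) otherwise.

For $i\in\{i_{h-1},i_h\}$, the product $\pi_{x_h}p_{x_hi}\gamma_i$ has a positive limit. For $i=i_0$ this follows from $e_{x_1}\ne0$. In the other cases the limit is the flow on an arc of the path. Since $\gamma_i\le\Gamma_i$, Lemma 3 gives (5.7). Finally, $\gamma_{i_r}\le\Gamma_{i_r}\le1$ gives $H_{i_r}(\ell)=0$. ∎

## 6. - COUNTING THE TIME SCALES

**Theorem 3 :** *A controlled perturbed chain with $n\ge2$ states and $q$ controls has at most $2\,n!\,n^{n+2}q^k$ time scales, where $k=\lfloor(n+1)/3\rfloor$, whatever its degree.*

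**Proof :** For each pair $(x,u)$, consider the set formed by $0$ and the orders of the nonzero entries $m^u_{xx'}$, $x'\ne x$. It has at most $n$ elements. For every numbering of the states, it contains all the finite $v(p^u_{xi})$.

Let $\Delta$ be the set of differences of two elements of the same such set. Then $0\in\Delta=-\Delta$ and $|\Delta|\le n^3q$. Let $\Delta_c$ be the set of sums of $c$ elements of $\Delta$, so that $\{0\}=\Delta_0\subset\Delta_1\subset\cdots$.

*Step 1 : rising and flat cuts.* Consider affine functions with slope $0$ or $1$ which take integer values at the integers. Two of them cannot cross strictly between consecutive integers. By downward induction, on each interval between consecutive integers, every minimum and maximum in (5.4) coincides with one of its arguments, and all the $H_i$ and $G^u_{xi}$ are affine of this kind. In particular, $H_i(\sigma)$ and $\sigma-H_i(\sigma)$ are nondecreasing.

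Let $\ell$ be a time scale, with the numbering of part 5. Call the cut $i$ *rising* if $H_i$ has slope $1$ on $[\ell-1,\ell]$, and *flat* otherwise. The cut $n$ is rising.

For $i<n$, on this interval either $H_i=0$, or $H_i=H_j+\delta$ with $\delta\in\Delta$ and $j>i$ a cut of the same kind. Iterating, we find that if at most $c$ cuts larger than $i$ are of the same kind as $i$, then

$$H_i(\ell)\in\Delta_c\ \text{ for $i$ flat},\qquad \ell-H_i(\ell)\in\Delta_c\ \text{ for $i$ rising}. \tag{6.1}$$

*Step 2 : witnesses.* A *witness of length $c$* for $\ell$ is a cut $i$ which satisfies the relation in (6.1) intended for the other kind:

$$i\text{ is rising and }H_i(\ell)\in\Delta_c,\qquad\text{or}\qquad i\text{ is flat and }\ell-H_i(\ell)\in\Delta_c .$$

For a nondecreasing function $f$ and a number $z$, at most one integer $\ell$ satisfies $f(\ell-1)<f(\ell)=z$. Apply this to $H_i(\sigma)$ or to $\sigma-H_i(\sigma)$. It shows that $\ell$ is determined by the numbering, the witness, its kind, and the element of $\Delta_c$. Hence at most

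$$n!\cdot2n\cdot(n^3q)^k\le 2\,n!\,n^{n+2}q^k$$

time scales have a witness of length at most $k$. It remains to show that every time scale has one.

*Step 3 : two witnesses on the path.* Take the path of Lemma 4. By (5.7),

$$H_{i_0}(\ell)=\ell,\qquad H_{i_h}(\ell)-H_{i_{h-1}}(\ell)\in\Delta,\qquad H_{i_r}(\ell)=0. \tag{6.2}$$

If $i_r$ is rising, it is a witness of length $0$. Suppose that it is flat. Then there is an index $h$ with $i_{h-1}$ rising and $i_h$ flat. We take the smallest such $h$ in case (a), and the largest in case (b).

By (6.2), the cut $i_h$ is a witness of length $h$, and the cut $i_{h-1}$ is a witness of length $r-h+1$. Since $k\ge1$, we may assume $h\ge2$.

*Step 4 : a witness of length $n-r$.* In case (a), the cuts $i_0,\dots,i_{h-1}$ are rising, and the cuts after $i_h$ on the path are smaller than $i_h$. So the flat cuts larger than $i_h$ lie outside $\{i_0,\dots,i_r\}$, and there are at most $n-r-1$ of them. By (6.1), $H_{i_h}(\ell)\in\Delta_{n-r-1}$. By (6.2), the rising cut $i_{h-1}$ is a witness of length $n-r$.

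In case (b), put $x=x_h$, $i=i_{h-1}$ and $G=G^{s_x}_{xi}$. We have $i<x\le i_h$. By (5.5) and (5.7),

$$\min_{j\ge x}\big(v(p_{xj})+H_j(\ell)\big)=v(p_{xi_h})+H_{i_h}(\ell)=-v(\pi_x)=v(p_{xi})+H_i(\ell). \tag{6.3}$$

Thus $G(\ell)=H_i(\ell)$. Since $G\le H_i$ and $i$ is rising, $G$ has slope $1$ on $[\ell-1,\ell]$. Let $j\ge x$ attain the minimum defining $G$ on this whole interval. Then $j$ is rising, and (6.3) gives

$$H_j(\ell)-H_{i_h}(\ell)\in\Delta .$$

The cuts $i_1,\dots,i_{h-1}$ are smaller than $j$, and $i_h,\dots,i_r$ are flat. So the rising cuts $j'\ge j$ lie outside $\{i_1,\dots,i_r\}$. There are at most $n-r$ of them, including $j$. By (6.1), $\ell-H_j(\ell)\in\Delta_{n-r-1}$. Hence the flat cut $i_h$ is a witness of length $n-r$.

In both cases we have three witnesses, whose lengths add up to

$$h+(r-h+1)+(n-r)=n+1 .$$

One of them has length at most $k$. ∎

**Remark :**

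Theorems 1 and 3 determine the order of $T(n,q)$ in $q$ for each fixed $n\ge2$. For fixed $q\ge2$, Theorem 1 and (3.2) show that $\log T(n,q)$ is of order $n$. They place the exponential growth rate between $q^{1/3}$ and $q$, and we have not determined its value.
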